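# Large Stepsize Gradient Descent for General Losses: The Two Tails of the Loss Determine the Optimal Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a large constant stepsize can accelerate *gradient descent* (GD) on linearly separable data, as a function of the loss. For convex losses with regular tails, we find the exact exponent of the best guarantee of the form $\mathrm{poly}(n,1/\gamma)\,T^{-\kappa}$, where $n$ is the sample size, $\gamma$ the margin, and $T$ the number of steps. A Lipschitz loss with a polynomial tail of degree $a$ has $\kappa=\frac a{a+1}+\frac a{a+2}$. This improves every polynomial-loss rate of Wu, Bartlett, Telgarsky and Yu (2024), and it shows that no polynomial tail reaches their exponent $2$. An exponentially tailed loss that grows like $|z|^q$ on misclassified samples, with $1\le q<2$, has $\kappa=3-q$. The lower bounds rest on one construction that applies to arbitrary convex classification losses. It uses $\log_2T+O(1)$ samples with inverse polylogarithmic margin to keep GD unstable for $T$ steps. At such margins, this sample size is optimal up to a factor $O(\ln\ln T)$.

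## 1 Introduction

We study linear classification by *gradient descent* with a constant stepsize $\eta>0$:
$$
w_{t+1}:=w_t-\eta\nabla L(w_t),\qquad w_0:=0,\qquad L(w):=\frac1n\sum_{i=1}^n\ell(\langle x_i,w\rangle).\tag{GD}
$$
Labels are absorbed into the features, and the data are linearly separable. We call $\langle x_i,w\rangle$ the *score* of sample $i$. When $\eta$ is large, the loss may oscillate during an *edge of stability* (EoS) phase. A *stable* phase follows, in which the loss never increases again.

For the logistic loss, Wu et al. (2024) bound the EoS phase by $O(\eta)$ steps and deduce a loss of $\tilde O(1/T^2)$ with $\eta=\Theta(T)$. They also treat other Lipschitz losses, with weaker conclusions. For a polynomial tail of degree $a$, they obtain $T^{-a/2}$ if $a\le1$ and $T^{-3a/(2a+4)}$ if $a>1$. They attribute the $1/T^2$ rate to the exponential tail. However, their lower bound concerns only monotone runs under the logistic loss. It leaves open which of these differences belong to GD and which to the analysis.

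We answer this question in Theorem 1 and Corollary 2. The two tails of the loss define explicit exponents $\sigma$ and $\nu$ with the following properties.

1. **Phase transition.** The EoS phase lasts at most $\mathrm{poly}(n,1/\gamma)\,\eta^\sigma$ steps. On some dataset with $O(\ln\eta)$ samples and margin $1/\mathrm{polylog}(\eta)$, it lasts $\tilde\Omega(\eta^\sigma)$ steps.
2. **The stable phase.** After $t$ more steps, the loss is at most $\mathrm{poly}(n,1/\gamma)\,(\eta t)^{-\nu}$.
3. **Optimal acceleration.** Balancing the phases gives the exponent $\kappa=\nu(1+1/\sigma)$. No constant stepsize gives a larger one, even if the best iterate is returned.

These results clarify the role of three conditions in the earlier theory.

- **The exponential tail.** Among the Lipschitz losses in our class, $\kappa\ge2$ holds exactly when the exponential tail condition of Wu et al. (2024) holds.
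- **Lipschitzness.** Acceleration does not need it. Growth of order $|z|^q$ with $q<2$ is allowed, at a cost in the exponent that we determine exactly.
- **The sample size.** If the dependence on $n$ is unrestricted, every loss in our class has a stretched exponential rate (Theorem 5). Hard datasets must therefore grow with $T$, and ours grow almost as slowly as possible.

**Scope and limitations.** We consider linear predictors. Our lower bounds are worst-case statements, and the hard dataset is tuned to the stepsize. We do not optimize the logarithmic factors or the powers of $n$ and $1/\gamma$.

### 1.1 Related Works

**Transition times for the logistic loss.** Crawshaw and Liu (2026) prove a bound independent of $\eta$ in two dimensions. Musat and Boumal (2026) prove such a bound for each fixed dataset, once $\eta$ exceeds a data-dependent threshold. Gong and Li (2026) give a polylogarithmic bound whose exponent depends on the margin and the rank.

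The closest work is by Wen et al. (2026). For fixed $n$ and small fixed $\gamma$, they show that the worst-case transition time in dimension $d$ is $\Theta((\ln\eta)^{\min\{n,d\}-2})$. They build a trajectory backward in time and use one extra sample to start it from the origin. We use both devices. A related construction, with one dominant sample per step, appears in arXiv:2612.40275.

The constants of Wen et al. depend on $n$ and $\gamma$, and their theorem does not identify a power of $\eta$ when these may grow. Our construction loses only polylogarithmic factors in total, which is what fixes the exponent. It also uses no formula for the loss.

**Other losses.** For a polynomial tail and a small stepsize, the rate $T^{-a/(a+2)}$ is tight (Schliserman and Koren, 2022). Bao et al. (2025) prove convergence at every stepsize for Fenchel–Young losses by a perceptron argument. Wu et al. (2023) show that large stepsizes can cause divergence under the exponential loss, which is not Lipschitz. To our knowledge, the optimal exponent over all constant stepsizes was not known for polynomial tails or for non-Lipschitz losses.

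## 2 GD for Losses with Regular Tails

**Assumption 1 (Data).** Every sample has $\|x_i\|\le1$, and some unit vector $w_*$ has $\langle x_i,w_*\rangle\ge\gamma>0$ for all $i$.

Let $\mathcal D(n,\gamma)$ be the set of such datasets of size $n$, in any dimension. Constants $c,C$ and those hidden in $\lesssim$ and $\asymp$ are positive and depend only on $\ell$. Bounds on $\ell''$ are meant almost everywhere.

**Assumption 2 (Loss).** Let $\ell:\mathbb R\to[0,\infty)$ be differentiable, and write $g:=-\ell'$.

- **A. Regularity.** The loss is convex and non-increasing, with $\ell(+\infty)=0$. The function $g$ is locally Lipschitz, and $g(0)>0$.
- **B. The right tail.** For some $\beta\in(0,2)$, we have $\ell''\asymp g^\beta$ on $(0,\infty)$.
- **C. The left tail.** Either $g$ is bounded, in which case $\alpha:=0$, or $\ell''(z)\asymp(1+|z|)^{\alpha-1}$ on $(-\infty,0)$ for some $\alpha\in(0,1)$.

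The right tail is exponential for $\beta=1$ and polynomial for $\beta>1$. For $\beta<1$, the loss vanishes at a finite score. Define
$$
\sigma:=\frac{\alpha}{1-\alpha}+\frac1\beta,\qquad \nu:=\frac{2-\beta}{\beta},\qquad \kappa:=\nu\Big(1+\frac1\sigma\Big).
$$

**Theorem 1 (Tight phase transition exponent).** *Under Assumption 2, there is a constant $C$ such that (GD) with any $\eta\ge C$ satisfies the following.*

- ***Phase transition time.*** *On every dataset in $\mathcal D(n,\gamma)$, the loss is non-increasing from some step $\tau\le C(n/\gamma)^C\eta^\sigma$ onward.*
- ***The stable phase.*** *For this $\tau$ and every $t\ge1$,*
$$L(w_{\tau+t})\le C\Big(\frac{n^2}{\gamma^2\eta t}\Big)^{\nu}.$$
- ***A long EoS phase.*** *There are $n\le C\ln\eta$ and a dataset in $\mathcal D(n,n^{-8})$ on which $L(w_{N+1})>L(w_N)$ for some $N\ge\eta^\sigma/\ln^C\eta$.*

Appendix A proves Theorem 1. The theorem suggests a stepsize of about $T^{1/\sigma}$ for a budget of $T$ steps. The next result, proved in Appendix B, shows that this choice is optimal.

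**Corollary 2 (Optimal acceleration).** *Under Assumption 2, there is a constant $C$ such that the following hold.*

- ***Upper bound.*** *If $T\ge C(n/\gamma)^C$, some stepsize $\eta=\eta(T,n,\gamma)$ gives*
$$L(w_T)\le C(n/\gamma)^C\,T^{-\kappa}\quad\text{on every dataset in }\mathcal D(n,\gamma).$$
- ***Lower bound.*** *Let $T\ge C$, and let $n$ be the least even integer with $n\ge\log_2T+2$. For every $\eta>0$, some dataset in $\mathcal D(n,n^{-8})$ gives*
$$\min_{t\le T}L(w_t)\ge T^{-\kappa}/\ln^CT.$$
*If $\eta\ge T^{1/\sigma}\ln^CT$, the right side can be replaced by $T^{-\nu/\sigma}/\ln^CT$.*

For this value of $n$, the two bounds give
$$\inf_{\eta>0}\ \sup_{\mathcal D(n,n^{-8})}L(w_T)=\tilde\Theta(T^{-\kappa}).$$
Hence no guarantee $\mathrm{poly}(n,1/\gamma)\,T^{-\kappa'}$ holds with $\kappa'>\kappa$. This remains true if the guarantee is required only after a polynomial burn-in, and if the stepsize depends on $T$, $n$ and $\gamma$. The last statement shows that exceeding the best stepsize by a polylogarithmic factor can cost a factor of nearly $T^\nu$.

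**Convergence rates.** Table 1 lists examples. The polynomial and power hinge losses are continued linearly for $z\le0$.

*Table 1: Optimal exponents. The last column uses the linear-model results of Wu et al. (2024).*

| Loss | $(\alpha,\beta)$ | $\sigma$ | Optimal $\kappa$ | Their exponent |
|---|---|---|---|---|
| Logistic | $(0,1)$ | $1$ | $2$ | $2$ |
| $(1+z)^{-a}$, $a>0$ | $(0,\frac{a+2}{a+1})$ | $\frac{a+1}{a+2}$ | $\frac a{a+1}+\frac a{a+2}$ | $\min\{\frac a2,\frac{3a}{2a+4}\}$ |
| $(1-z)_+^p$, $p>2$ | $(0,\frac{p-2}{p-1})$ | $\frac{p-1}{p-2}$ | $\frac p{p-1}+\frac p{p-2}$ | no stable-phase bound |
| $e^{-qz}$ for $z>0$, $(1-z)^q$ for $z\le0$, $1<q<2$ | $(q-1,1)$ | $\frac1{2-q}$ | $3-q$ | not covered |

For $a=1$, the rate improves from $T^{-1/2}$ to $T^{-5/6}$. The earlier transition bound for polynomial tails is $O(\eta^{\max\{2,2/a\}})$, while the true exponent is below $1$. A heavier right tail thus shortens the worst EoS phase. Its slower final rate comes from the stable phase.

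**Loss conditions.** For $\alpha=0$ we have $\kappa=2/\beta+1-\beta$, which is at least $2$ exactly when $\beta\le1$. By Lemma 6 below, $\beta\le1$ is equivalent to $\ell\lesssim g$ on $[0,\infty)$. This is the exponential tail condition of Wu et al. (2024).

## 3 GD for Arbitrary Convex Losses

The exponent $\sigma$ has a simple meaning. Let $[A,B]$ be the window of scores on which the curvature $\ell''$ exceeds $1/\eta$. Then $\eta^\sigma$ is the order of $g(A)/g(B)$, the ratio of the slopes at its two ends. The next two theorems bound the EoS phase in terms of this ratio, without the tail assumptions. Following Wu et al. (2024), define
$$G(w):=\frac1n\sum_{i=1}^n g(\langle x_i,w\rangle).$$

**Theorem 3 (Upper bound).** *Suppose Assumptions 1 and 2A hold. Let $B\ge0$ and $\Gamma$ satisfy*
$$g(B)>0,\qquad \eta\ell''\le1\ \text{ on }[B,\infty),\qquad g(z)\le\Gamma+\frac{\gamma|z|}{2\eta}\ \text{ for all }z.$$
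*Let $\tau$ be the first step with $G(w_\tau)<\gamma g(B)/n$, and put*
$$H:=B+\frac{n\ell(B)}{\gamma g(B)},\qquad R:=\frac{4H+2\eta\Gamma}{\gamma}.$$

- ***The EoS phase.*** *We have $\|w_t\|\le R$ for $t\le\tau$, and $\eta\sum_{t<\tau}G(w_t)\le R/\gamma$. Consequently,*
$$\tau\le\frac{n}{\gamma^3}\cdot\frac{2\Gamma+4H/\eta}{g(B)}.$$
- ***The stable phase.*** *For $t\ge\tau$, all scores exceed $B$, and $L(w_{t+1})\le L(w_t)-\frac\eta2\|\nabla L(w_t)\|^2$.*

One may take $\Gamma=g(A)$ whenever $A\le0$ and $\eta\ell''\le\gamma/2$ on $(-\infty,A]$.

**Theorem 4 (Lower bound).** *Suppose Assumption 2A holds. Let $m\ge100$ be an integer, and let $A\le0\le B$ satisfy*
$$\eta\ell''\ge m^{40}\ \text{ on }[A,B],\qquad g(B)\le m^{-40}\min\{2^{-m}g(A),\,g(0)\}.$$
*Then there are a dataset in $\mathcal D(m+1,m^{-8})$ and a step $N\ge2^{m-1}$ such that*
$$\min_i\langle x_i,w_t\rangle\in[A,B]\quad\text{for all }t\le N,\qquad\text{and}\qquad L(w_{N+1})>L(w_N).$$

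Appendices C and D prove these two theorems independently of the other results.

**The idea of the construction.** Theorem 3 gives GD a total path length of about $\eta g(A)$, and each step before $\tau$ uses at least about $\eta g(B)$ of it. A matching example must spend a substantial part of this budget on nearly minimal steps.

Suppose that at each step only one sample $k$ has its score in the window. To first order, GD then adds a multiple of $x_k$. In reverse time, the step projects onto the hyperplane where the score of $k$ equals $B$.

Choose the Gram matrix to be $I-Q$ with $Q\ge0$, and regard the excess of each score over $B$ as a mass. A reverse step then empties node $k$ and hands a fraction $Q_{ik}$ of its mass to node $i$. This is a Gauss–Seidel update, or a *toppling* in the language of divisible sandpiles (Levine and Peres, 2009).

On a path, half of the mass goes to each neighbor. We topple node $k$, recursively use the lower nodes to bring the lower half back to $k$, and recurse again at $k$. Each level doubles the number of steps and roughly halves the smallest mass moved. The fraction brought back obeys $\phi_j=(1+\phi_{j-1}^2)/2$, the extinction recursion of a critical branching process. So $1-\phi_j=O(1/j)$, and the total waste over $m$ levels is only polynomial in $m$.

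A weak coupling between all pairs of nodes makes this schedule robust to errors. Brouwer's theorem then turns it into an exact GD trajectory.

## 4 The Role of the Sample Size

Our hard datasets grow logarithmically with the horizon. The next theorem shows that some growth is necessary.

**Theorem 5 (Few samples).** *Under Assumptions 1 and 2, for $\eta\ge C$, the step $\tau$ in Theorem 1 also satisfies*
$$\tau\le\big(C(n/\gamma)^C\ln\eta\big)^n.$$

The proof, in Appendix E, pays one logarithm per level of an induction, as do Wen et al. (2026) and Gong and Li (2026). For the logistic loss, the exponent of Wen et al. is sharper.

Two consequences follow. First, at margin $1/\mathrm{polylog}(\eta)$, an EoS phase of length $\eta^{\Omega(1)}$ requires $n=\Omega(\ln\eta/\ln\ln\eta)$. So the sample size in Theorem 1 is nearly minimal.

Second, fix $n$ and $\gamma$, and take $\ln\eta$ to be a small multiple of $T^{1/n}$. Then $L(w_T)\le\exp(-\Omega(T^{1/n}))$ for every loss in our class, including the polynomial ones. The exponential tail is thus needed for a $1/T^2$ guarantee with polynomial dependence on $n$ and $1/\gamma$, but not for one with unrestricted constants.

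## 5 Conclusion

Among guarantees polynomial in $n$ and $1/\gamma$, the best exponent for constant-stepsize GD is an explicit function of the two tails of the loss. The right tail sets the speed of the stable phase. Both tails set the length of the EoS phase, through the ratio of slopes across the window of high curvature. The sharp dependence on $n$ and $\gamma$, and the corresponding exponents for wide networks, remain open.

## References

- H. Bao, S. Sakaue, and Y. Takezawa. Any-stepsize gradient descent for separable data under Fenchel–Young losses. arXiv:2502.04889, 2025.
- M. Crawshaw and M. Liu. Tight bounds for logistic regression with large stepsize gradient descent in low dimension. COLT, 2026. arXiv:2602.12471.
- X. Gong and A. Li. Improved convergence of large stepsize gradient descent for logistic regression. arXiv:2610.06675, 2026.
- L. Levine and Y. Peres. Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile. *Potential Analysis*, 30, 2009.
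- A.-A. Musat and N. Boumal. Gradient descent reaches arbitrary accuracy in a fixed number of large steps on multiclass logistic regression. arXiv:2610.26748, 2026.
- A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.
- M. Schliserman and T. Koren. Stability vs implicit bias of gradient methods on separable data and beyond. COLT, 2022. arXiv:2202.13441.
- H. Wen, K. Wen, and J. Teng. Tight transition time bounds for separable logistic regression at the edge of stability. arXiv:2610.01459, 2026.
- J. Wu, V. Braverman, and J. D. Lee. Implicit bias of gradient descent for logistic regression at the edge of stability. NeurIPS, 2023. arXiv:2305.11788.
- J. Wu, P. L. Bartlett, M. Telgarsky, and B. Yu. Large stepsize gradient descent for logistic loss: Non-monotonicity of the loss improves optimization efficiency. COLT, 2024. arXiv:2402.15926.
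- *The limits of quadratic intuition: Hessian rotation in large-step LLM optimization.* arXiv:2612.40275.

## Appendix A. Proof of Theorem 1

In Appendices A, B and E, the letter $P$ denotes a quantity of the form $C(n/\gamma)^C$, where $C$ may change from line to line. For $0<p\le g(0)$, let $Z(p)$ be the unique $z\ge0$ with $g(z)=p$.

We first integrate the tail conditions.

**Lemma 6 (Tail estimates).** *Under Assumption 2:*

1. *$\ell\asymp g^{2-\beta}$ on $[0,\infty)$.*
2. *$Z(p)-Z(p')\asymp\int_p^{p'}s^{-\beta}\,ds$ for $0<p<p'\le g(0)$.*
3. *$g(z)\asymp(1+|z|)^\alpha$ for $z\le0$.*

*Proof.* On the interval $\{z>0:g(z)>0\}$, we have
$$-(g^{2-\beta})'=(2-\beta)g^{1-\beta}\ell''\asymp g=-\ell'.$$
Both $g$ and $\ell$ tend to zero at the right end of this interval and vanish beyond it. Integrating gives the first claim. The second follows by integrating $\ell''/g^\beta\asymp1$. The third follows by integrating Assumption 2C if $\alpha>0$, and from $g(0)\le g(z)\le\sup g$ if $\alpha=0$. ∎

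The next lemma locates a window to which Theorem 4 applies.

**Lemma 7 (An unstable window).** *Let $s_m:=(m^{41}2^m)^{1/\sigma}$ and $\eta_m:=m^{41}s_m$. For all large $m$ and every $\eta\ge\eta_m$, the hypotheses of Theorem 4 hold for some $A,B$ with $\ell(B)\asymp s_m^{-\nu}$.*

*Proof.* Take $B:=Z(s_m^{-1/\beta})$. Take $A:=-s_m^{1/(1-\alpha)}$ if $\alpha>0$, and $A:=0$ otherwise. Then $\ell''\gtrsim1/s_m$ on $[A,B]$, so $\eta\ell''\gtrsim m^{41}$ there. By Lemma 6,
$$g(A)/g(B)\asymp s_m^\sigma=m^{41}2^m,\qquad \ell(B)\asymp s_m^{-\nu}.$$
Finally, $g(0)/g(B)\asymp s_m^{1/\beta}$ grows exponentially in $m$. For large $m$, the spare factor of $m$ absorbs the constants. ∎

**Proof of Theorem 1.** *Phase transition time.* Let $B:=Z(c\eta^{-1/\beta})$, with $c$ small enough that $\eta\ell''\le1$ on $[B,\infty)$. On $[0,B]$ we have $\eta\ell''\gtrsim1$, so $B\lesssim\eta g(0)$. Also
$$\ell(B)/g(B)\asymp g(B)^{1-\beta}\asymp\eta g(B)\lesssim\eta.$$
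Hence $H\lesssim\eta n/\gamma$. By Lemma 6(3), Theorem 3 applies with $\Gamma\lesssim(\eta/\gamma)^{\alpha/(1-\alpha)}$. It gives
$$R\le P\eta^{1/(1-\alpha)},\qquad \tau\le P\eta^\sigma.\tag{1}$$

*The stable phase.* For $t\ge\tau$, all scores are positive and $g(\langle x_i,w_t\rangle)\le nG(w_t)$. So Lemma 6(1) gives $L(w_t)\lesssim(nG(w_t))^{2-\beta}$. We also have $\|\nabla L\|\ge\langle-\nabla L,w_*\rangle\ge\gamma G$ and $2/(2-\beta)=1+1/\nu$. Theorem 3 therefore yields
$$L(w_{t+1})\le L(w_t)-c\eta(\gamma/n)^2L(w_t)^{1+1/\nu}.$$
By convexity of $x\mapsto x^{-1/\nu}$, each step increases $L^{-1/\nu}$ by at least $c\eta(\gamma/n)^2/\nu$, unless the loss reaches zero. This proves the rate.

*A long EoS phase.* Let $m$ be the largest integer with $\eta_m\le\eta$. Then $m\lesssim\ln\eta$. Moreover $\eta<\eta_{m+1}\lesssim\eta_m$, so $2^m\gtrsim\eta^\sigma/m^{41(1+\sigma)}$. Apply Lemma 7 and Theorem 4, with $n=m+1$. ∎

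## Appendix B. Proof of Corollary 2

Theorem 4 handles stepsizes that are too large. The following lemma handles all the others.

**Lemma 8 (A slowly growing score).** *Let $\lambda\ge C$, $T\ge1$ and $\eta T\le\lambda$. There is a dataset of two samples, with margin at least $c/\sqrt{\ln\lambda}$, on which $L(w_t)\gtrsim\lambda^{-\nu}$ for all $t\le T$.*

*Proof.* Put $p:=c\lambda^{-1/\beta}$, $Z_1:=Z(2p)$ and $Z_2:=Z(p)$. Then $\Delta:=Z_2-Z_1\asymp p^{1-\beta}$ by Lemma 6(2). For small enough $c$,
$$\eta Tg(Z_1)\le2\lambda p=2c^\beta p^{1-\beta}\le\Delta/2.\tag{2}$$
It suffices to keep $u_t:=\langle x_1,w_t\rangle$ at most $Z_2$ for $t\le T$, because $\ell(Z_2)\asymp\lambda^{-\nu}$.

*Case 1: $\eta g(0)\ge16Z_2$.* Let $\omega:=4Z_1/(\eta g(0))\in[0,1/4]$, and take
$$x_1:=(1/2,\,0),\qquad x_2:=(\omega-1/2,\,1/2).$$
The direction $(1,2)/\sqrt5$ has margin at least $1/(2\sqrt5)$. We have $u_1=Z_1$, and the second coordinate of $w_t$ is at least $\eta g(0)/4$ for $t\ge1$.

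Suppose $t\ge1$ and $u_t\in[Z_1,Z_2]$. Then $v_t:=\langle x_2,w_t\rangle\ge\eta g(0)/8-u_t\ge u_t$. Hence
$$u_{t+1}-u_t=\frac\eta8\big(g(u_t)-(1-2\omega)g(v_t)\big)\in[0,\eta g(Z_1)].$$
By induction and (2), $u_t\in[Z_1,Z_2]$ for $1\le t\le T$.

*Case 2: $\eta g(0)<16Z_2$.* Take $x_1=x_2=\sqrt r\in\mathbb R$, where $r:=c'/\ln\lambda$ for a small constant $c'$. Then $u_{t+1}=u_t+r\eta g(u_t)$. We claim that $u_t\le Z_1$ implies $u_{t+1}\le Z_1+\Delta/2$.

- If $\beta>1$, Lemma 6(2) gives $Z_2\lesssim\Delta$. So $r\eta g(0)\le16rZ_2\le\Delta/2$.
- If $\beta\le1$, Lemma 6(2) gives $\eta\lesssim Z_2\lesssim\ln\lambda$. Since $\ell''$ is bounded on $[0,\infty)$, the map $u\mapsto u+r\eta g(u)$ is non-decreasing there. So $u_{t+1}\le Z_1+\eta g(Z_1)\le Z_1+\Delta/2$.

By (2), the steps taken above $Z_1$ add at most another $\Delta/2$. ∎

**Proof of Corollary 2.** For the upper bound, take $\eta:=(T/(2P))^{1/\sigma}$ with $P$ from (1). Then $\tau\le T/2$, and the stable-phase bound of Theorem 1 gives the claim.

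For the lower bound, let $m:=n-1$. Then $T\le2^{m-1}<4T$ and $\eta_m\le T^{1/\sigma}\ln^CT$. If $\eta\ge\eta_m$, Lemma 7 and Theorem 4 give a dataset with
$$\min_{t\le T}L(w_t)\ge\ell(B)/n\ge T^{-\nu/\sigma}/\ln^CT.$$
If $\eta<\eta_m$, apply Lemma 8 with $\lambda:=\eta_mT$. Repeat each sample $n/2$ times, which leaves $L$ unchanged. The margin is at least $n^{-8}$ for large $T$, and the loss stays above $c(\eta_mT)^{-\nu}\ge T^{-\kappa}/\ln^CT$. ∎

## Appendix C. Proof of Theorem 3

Assumption 1 implies
$$\gamma G(w)\le\langle-\nabla L(w),w_*\rangle\le\|\nabla L(w)\|\le G(w).\tag{3}$$

The first lemma localizes the standard fact that a small gradient step on a smooth convex function cannot increase the gradient norm. It takes the place of a self-boundedness assumption.

**Lemma 9 (An invariant set).** *Let $\mathcal S:=\{w:\|\nabla L(w)\|<\gamma g(B)/n\}$. At every $w\in\mathcal S$, all scores exceed $B$. Moreover, $w^+:=w-\eta\nabla L(w)$ lies in $\mathcal S$, and $L(w^+)\le L(w)-\frac\eta2\|\nabla L(w)\|^2$.*

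*Proof.* On $\mathcal S$, (3) gives $g(\langle x_i,w\rangle)\le nG(w)<g(B)$. So all scores exceed $B$.

Let $w(s):=w-s\nabla L(w)$. Let $s_*\in(0,\eta]$ be maximal such that all scores of $w(s)$ are at least $B$ for $s\in[0,s_*]$. Difference quotients of $\ell'$ on $[B,\infty)$ lie in $[0,1/\eta]$. Hence, for some $d_i\in[0,1/\eta]$,
$$\nabla L(w(s_*))=\Big(I-\frac{s_*}n\sum_id_ix_ix_i^\top\Big)\nabla L(w).$$
The matrix has norm at most one, so $w(s_*)\in\mathcal S$. Its scores therefore exceed $B$ strictly, which forces $s_*=\eta$.

For the last claim, average over the samples the inequality
$$\ell(z')\le\ell(z)+\ell'(z)(z'-z)+(z'-z)^2/(2\eta),\qquad z,z'\ge B.\qquad∎$$

**Proof of Theorem 3.** By (3), $w_\tau\in\mathcal S$, so Lemma 9 gives the stable phase.

For the EoS phase, we use the perceptron argument of Novikoff (1962), which Wu et al. (2024) and Musat and Boumal (2026) also adapt to GD. Convexity gives $g(z)(z-B)\le\ell(B)-\ell(z)\le\ell(B)$. Thus, for $k<\tau$,
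$$\langle-\nabla L(w_k),w_k\rangle\le BG(w_k)+\ell(B)\le HG(w_k).$$

Let $t\le\tau$, and assume inductively that $\|w_k\|\le R$ for all $k<t$. For these $k$,
$$2H+\eta G(w_k)\le2H+\eta\Gamma+\gamma R/2=\gamma R.$$
Expanding the square gives
$$\|w_{k+1}\|^2-\|w_k\|^2\le\eta G(w_k)\big(2H+\eta G(w_k)\big)\le\gamma R\,\eta G(w_k).$$

Put $S_t:=\eta\sum_{k<t}G(w_k)$. By (3), $\gamma S_t\le\langle w_t,w_*\rangle\le\|w_t\|$. Therefore $\|w_t\|^2\le\gamma RS_t\le R\|w_t\|$. This closes the induction and gives $S_t\le R/\gamma$. Each step before $\tau$ adds at least $\eta\gamma g(B)/n$ to $S_t$, so $\tau$ is finite and obeys the stated bound. ∎

## Appendix D. Proof of Theorem 4

### D.1 A Robust Toppling Schedule

Place nodes $1,\dots,m$ on a cycle. Define $q$ by
$$2q:=1-(m-1)m^{-4}-m^{-14}\ \ge\ 1-m^{-3}.$$
Let $Q_{ii}:=0$. For $i\ne j$, let $Q_{ij}:=q+m^{-4}$ if $i,j$ are neighbors, and $Q_{ij}:=m^{-4}$ otherwise. With $\mathcal L$ the Laplacian of the cycle,
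$$K:=I-Q=m^{-14}I+q\mathcal L+m^{-4}(mI-\mathbf 1\mathbf 1^\top).$$
Hence $K$ is positive definite with unit diagonal, and
$$K\mathbf 1=m^{-14}\mathbf 1,\qquad K\succeq m^{-3}I\ \text{ on }\mathbf 1^\perp.\tag{4}$$

A *toppling* of node $k$ maps a mass vector $u\in[0,\infty)^m$ to $u+u(k)(\pi-e_k)$, where
$$\pi(k)=0,\qquad|\pi(i)-Q_{ik}|\le m^{-21}\quad(i\ne k).$$
We say that it *moves* the mass $u(k)$. It is *exact* if $\pi=Qe_k$. Every toppling has the following properties.

- It empties node $k$ and does not increase the total mass.
- Each neighbor of $k$ receives at least a fraction $q\ge1/3$ of the moved mass. Each node other than $k$ receives at least a fraction $m^{-4}/2$.
- Its matrix is nonnegative and lies entrywise within a factor $1\pm m^{-17}$ of the exact one.

Define words by concatenation:
$$W(k,0):=(k),\qquad W(k,j):=(k)\,W(k-1,j-1)\,W(k,j-1)\quad(1\le j<k\le m-1).$$
The word $W(k,j)$ has length $2^{j+1}-1$ and uses only nodes $k-j,\dots,k$. The next lemma shows that it wastes little mass.

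**Lemma 10 (Binary counting).** *Let $\phi_j:=\frac{j+1}{j+3}$ and $\chi_j:=q^j\prod_{i<j}\phi_i$. Suppose node $k$ holds mass at least $\mu$, and perform arbitrary topplings in the order $W(k,j)$. Then node $k+1$ gains at least $\phi_j\mu$, and every toppling moves at least $\chi_j\mu$.*

*Proof.* For $j=0$, use $q\ge1/3$.

For $j\ge1$, the first toppling gives at least $q\mu$ to each of the nodes $k\pm1$. By induction, $W(k-1,j-1)$ returns at least $\phi_{j-1}q\mu$ to node $k$. Then $W(k,j-1)$ sends at least $\phi_{j-1}^2q\mu$ more to node $k+1$. Every toppling moves at least $\chi_{j-1}\phi_{j-1}q\mu=\chi_j\mu$.

It remains to check that $q(1+\phi_{j-1}^2)\ge\phi_j$. Since $j+2\le m$,
$$\frac{2\phi_j}{1+\phi_{j-1}^2}=1-\frac{2}{(j+1)(j+2)^2+2}\le1-m^{-3}\le2q.\qquad∎$$

We now append topplings that drain the mass to a level that one GD step from the origin can produce. In forward time, these steps amplify the oscillation. This is how the construction exploits a non-Lipschitz loss.

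**Lemma 11 (The full schedule).** *Let $F>0$ and $F/2\le M\le2^{m-1}F$. There is a word of length $N\ge2^{m-1}$, starting with $m-1$ and with consecutive letters distinct, that has the following property. For arbitrary topplings in this order, started from $Me_{m-1}$:*

1. *every toppling moves a mass in $[m^{-14}2^{1-m}M,\ M]$;*
2. *the final total mass lies in $[m^{-12}F/24,\ 2m^{-8}F]$.*

*Proof.* No toppling moves more than the initial total $M$.

Begin with $W(m-1,m-2)$, which has length $2^{m-1}-1$. Its topplings satisfy the first claim, because
$$\chi_{m-2}=\frac{2q^{m-2}}{m(m-1)}\ge2^{1-m}m^{-2}.$$
Next topple node $m$, which holds at least $M/3$. The resulting vector $u$ satisfies, entrywise,
$$\tfrac16m^{-4}\,\bar u\le u\le\bar u,\qquad\text{where }\bar u:=M(\mathbf 1-e_m).$$

The rest of the word is determined by $\bar u$ alone. Repeatedly apply an exact toppling to a largest coordinate of $\bar u$, until its total is at most $\Lambda:=m^{-8}F$. Each such step multiplies the total by a factor in $[1-m^{-14},1-m^{-15}]$. So the final total lies in $[\Lambda/2,\Lambda]$, and the number of steps is at most
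$$1+m^{15}\ln(m^92^m)\le2m^{16}.$$

Apply arbitrary topplings to $u$ in the same order. Since $(1\pm m^{-17})^{2m^{16}}\in[1/2,2]$, we have $\frac1{12}m^{-4}\bar u\le u\le2\bar u$ throughout. This proves the second claim. It also shows that each of these topplings moves at least
$$\frac{m^{-4}}{12}\cdot\frac\Lambda m\ge m^{-14}F\ge m^{-14}2^{1-m}M.$$
Consecutive letters differ because each toppling empties its node and moves positive mass. ∎

### D.2 Candidate Trajectories and Datasets

Let $n:=m+1$, and define
$$f:=\frac\eta ng,\qquad F:=f(0),\qquad\delta:=f(B),\qquad M:=\tfrac12\min\{f(A),2^mF\}.$$
The hypotheses of Theorem 4 give
$$F/2\le M\le2^{m-1}F,\qquad\delta\le m^{-40}2^{1-m}M,\qquad f'\le-m^{38}\ \text{ on }[A,B].\tag{5}$$
Write the word of Lemma 11 as $k_N,k_{N-1},\dots,k_1$, so that $k_N=m-1$. Set $k_{N+1}:=m$.

Let $\Theta$ be the cube of sequences $\theta=(\theta_1,\dots,\theta_N)$ with $\theta_t\in[-m^{-21},m^{-21}]^m$. To each $\theta\in\Theta$ we attach a candidate trajectory.

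Start from $u_{N+1}:=Me_{m-1}$. For $t=N,\dots,1$, obtain $u_t$ from $u_{t+1}$ by toppling $k_t$, with $\pi(i)=Q_{ik_t}+\theta_t(i)$ for $i\ne k_t$. Put
$$\mu_t:=u_{t+1}(k_t),\qquad\lambda_t:=(1+\theta_t(k_t))\mu_t.$$
Lemma 11 and (5) give
$$\delta\le m^{-26}\mu_t,\qquad f(B)\le\lambda_t\le2M\le f(A).\tag{6}$$
So there is a unique $h_t\in[0,B-A]$ with $f(B-h_t)=\lambda_t$, and it depends continuously on $\theta$. Set $h_{N+1}:=m^{-23}M$. The candidate scores of samples $1,\dots,m$ are
$$z_t:=B\mathbf 1+u_t-h_te_{k_t},\qquad1\le t\le N+1.$$

The slope bound in (5) gives $B\le m^{-38}F$ and $h_t\le2m^{-38}\mu_t$ for $t\le N$. For $t<N$, node $k_t$ has just received mass from $k_{t+1}$, so $\mu_t\ge m^{-4}\mu_{t+1}/2$. Together with $\mu_N=M$, this yields
$$\max\{h_t,h_{t+1}\}\le m^{-23}\mu_t,\qquad1\le t\le N.\tag{7}$$

Choose unit vectors $x_1,\dots,x_m\in\mathbb R^{m+1}$ with Gram matrix $K$, and a unit vector $e_\perp$ orthogonal to them. Add the sample
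$$x_0:=\sum_{i=1}^mb_ix_i+\tfrac12e_\perp,\qquad b:=K^{-1}z_1/F-\mathbf 1.$$
Its candidate scores are defined recursively by
$$\zeta_0:=0,\qquad\zeta_t:=b^\top z_t+\tfrac14\sum_{s<t}f(\zeta_s).$$

The next lemma shows that the dataset is admissible and that the extra sample has little influence after the first step.

**Lemma 12 (The extra sample).** *For every $\theta\in\Theta$, the dataset $(x_0,\dots,x_m)$ lies in $\mathcal D(m+1,m^{-8})$, and $\zeta_t\ge B$ for $1\le t\le N$.*

*Proof.* Lemma 11 gives $q\mu_1\le\mathbf 1^\top u_1\le2m^{-8}F$. So $\lambda_1\le F=f(0)$, which means $h_1\le B$. Thus $z_1\ge u_1\ge0$, and
$$\rho:=\mathbf 1^\top z_1/F\in[m^{-12}/24,\ 3m^{-8}],\qquad\|z_1\|/F\le\rho.$$

By (4), $K^{-1}z_1/F=m^{13}\rho\mathbf 1+v$ with $\|v\|\le m^3\rho$. Since $\bar b:=m^{13}\rho\ge m/24\ge4$, every $b_i$ lies in $[\bar b/2,2\bar b]$. Also by (4),
$$\Big\|\sum_ib_ix_i\Big\|\le\frac{\sqrt{z_1^\top K^{-1}z_1}}F+\sqrt{\mathbf 1^\top K\mathbf 1}\le m^7\rho+m^{-6}\le\frac12.$$
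So $\|x_0\|\le1$.

The vector $\bar x:=\sum_{i\ge1}x_i$ has norm $m^{-13/2}$. It satisfies $\langle x_i,\bar x\rangle=m^{-14}$ for $i\ge1$, and $\langle x_0,\bar x\rangle=m^{-14}\mathbf 1^\top b\ge m^{-14}$. So the margin is at least $m^{-15/2}$.

Finally, for $t\le N$ some coordinate of $u_t$ is at least $q\mu_t$. By (7),
$$b^\top z_t\ge\bar bq\mu_t/2-2\bar bh_t\ge0.$$
Hence $\zeta_t\ge F/4\ge B$. ∎

### D.3 An Exact Trajectory

It remains to choose $\theta$ so that the candidate scores obey the GD recursion.

**Lemma 13 (Realization).** *For some $\theta\in\Theta$, GD on the corresponding dataset satisfies $(\langle x_i,w_t\rangle)_{i=1}^m=z_t$ and $\langle x_0,w_t\rangle=\zeta_t$ for $1\le t\le N+1$.*

*Proof.* For $t\le N$, collect the contributions of all samples other than $k_t$ in
$$p_t:=f(\zeta_t)Kb+\sum_{i\ne k_t}f(z_t(i))Ke_i.$$
These $m$ samples have candidate scores at least $B$. The entries of $Kb$ and $Ke_i$ are inner products of samples, so they lie in $[-1,1]$. By (6),
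$$\|p_t\|_\infty\le m\delta\le m^{-25}\mu_t.$$

Define a map $\theta\mapsto\theta'$ as follows, writing $k=k_t$:
$$\theta'_t(k):=\frac{h_t-p_t(k)}{\mu_t},\qquad
\theta'_t(i):=Q_{ik}\theta'_t(k)-\frac{p_t(i)+h_{t+1}\mathbb 1[i=k_{t+1}]}{\mu_t}\quad(i\ne k).$$
The word does not depend on $\theta$, so this map is continuous. By (7), every entry of $\theta'$ has absolute value at most $4m^{-23}\le m^{-21}$. Brouwer's theorem gives a fixed point in $\Theta$.

At the fixed point, for $k=k_t$ and $i\ne k$,
$$z_{t+1}(k)-z_t(k)=\mu_t+h_t=\lambda_t+p_t(k),$$
$$z_{t+1}(i)-z_t(i)=-\mu_t\big(Q_{ik}+\theta_t(i)\big)-h_{t+1}\mathbb 1[i=k_{t+1}]=-\lambda_tQ_{ik}+p_t(i).$$
Since $\lambda_t=f(z_t(k))$, these equations say
$$z_{t+1}=z_t+f(\zeta_t)Kb+\sum_{i=1}^mf(z_t(i))Ke_i.$$
This is the GD update for the scores of samples $1,\dots,m$.

The first iterate is $w_1=F\sum_{i=0}^mx_i$. Its scores on those samples are $FK(b+\mathbf 1)=z_1$. Also, GD satisfies $\langle e_\perp,w_t\rangle=\frac12\sum_{s<t}f(\langle x_0,w_s\rangle)$, so the score of $x_0$ obeys the recursion that defines $\zeta_t$. Induction on $t$ finishes the proof. ∎

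**Proof of Theorem 4.** Use the dataset of Lemma 13. For $1\le t\le N$, the least score is $B-h_t\in[A,B]$. At $t=0$ it is $0\in[A,B]$.

From step $N$ to step $N+1$, the scores change as follows.

- Sample $m-1$ moves from $B-h_N$ to $B+M$.
- Sample $m$ moves from at least $B$ to $B-h_{N+1}$.
- Samples $1,\dots,m-2$ move from at least $B$ to $B$.
- Sample $0$ starts at or above $B$ and moves by at most $\lambda_N+m\delta\le2M$.

By monotonicity and convexity of $\ell$,
$$
\begin{aligned}
n\big(L(w_{N+1})-L(w_N)\big)&\ge\ell(B-h_{N+1})-\ell(B-h_N)+\ell(B+M)-\ell(B)-2Mg(B)\\
&\ge(h_{N+1}-h_N)\,g(B-h_N)-3Mg(B).
\end{aligned}
$$
After multiplication by $\eta/n$, the right side equals
$$(h_{N+1}-h_N)\lambda_N-3M\delta\ \ge\ \tfrac14m^{-23}M^2-3m^{-26}M^2\ >\ 0.\qquad∎$$

## Appendix E. Proof of Theorem 5

Take $B$, $R$ and $\tau$ from the proof of Theorem 1. For $t<\tau$, let $s_t:=\eta G(w_t)$, so that $s_t\ge\eta\gamma g(B)/n$. Put
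$$B':=Z\big(\gamma^2g(B)/(2n)\big).$$
Call a sample *active* at step $t$ if its score is at most $B'$. Inactive samples contribute at most $\eta g(B')\le\gamma s_t/2$ to $s_t$. In particular, some sample is active at every $t<\tau$.

The first lemma says that a score far below $B'$ forces a long step.

**Lemma 14.** *For $t<\tau$, all scores are at least $B'-Ps_t$.*

*Proof.* Let $z\le B'$ be the least score. Then $\eta g(z)\le ns_t$. Assumption 2B gives $\eta\ell''\ge1/P$ on $[0,B']$.

If $z\ge0$, integrating gives $B'-z\le P\eta g(z)$.

If $z<0$, integrating gives $B'\le P\eta g(0)\le P\eta g(z)$. In addition, (1) and Lemma 6(3) give $|z|\le R^{1-\alpha}|z|^\alpha\le P\eta g(z)$. ∎

Fix an interval of steps in $[0,\tau)$, and let $S$ be the set of samples that are ever active in it. Cut the interval greedily into *blocks*. Each block is the shortest segment in which every member of $S$ is active at least once. An incomplete remainder may be left at the end.

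**Lemma 15.** *There are at most $P\ln\eta$ blocks.*

*Proof.* Let block $j$ start at step $t_j$, and let its weight $b_j$ be the sum of $s_t$ over the block. For $i<j$, the GD updates give
$$\Delta:=w_{t_j}-w_{t_i}=\sum_la_lx_l,\qquad a_l\ge0,\qquad a:=\sum_la_l=b_i+\dots+b_{j-1}.$$
The margin gives $\|\Delta\|\ge\gamma a$. Samples outside $S$ are never active, so $\sum_{l\notin S}a_l\le\gamma a/2\le\|\Delta\|/2$.

Each $l\in S$ is active at some step of block $j$, so its score at $t_j$ is at most $B'+b_j$. By Lemma 14, its score at $t_i$ is at least $B'-Pb_i$. Therefore
$$\|\Delta\|^2=\sum_la_l\langle x_l,\Delta\rangle\le a(b_j+Pb_i)+\|\Delta\|^2/2.$$
Combined with $\|\Delta\|\ge\gamma a$, this yields
$$b_i+\dots+b_{j-1}\le P(b_i+b_j).$$

Apply this to the first and last blocks whose weights lie in a range $[b,2b)$. It shows that at most $4P+1$ blocks have weights in that range. By Theorem 3, all weights lie in $[\eta\gamma g(B)/n,\ R/\gamma]$. By (1), at most $P\ln\eta$ dyadic ranges cover this interval. ∎

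**Proof of Theorem 5.** Let $T_k$ be the greatest length of an interval in $[0,\tau)$ in which at most $k$ distinct samples are active. Then $T_0=0$ and $T_n=\tau$.

Consider an interval with exactly $k$ active samples. Each block, without its last step, has at most $k-1$ active samples, and so does the remainder. Thus blocks have length at most $T_{k-1}+1$, and the remainder has length at most $T_{k-1}$. Lemma 15 gives
$$T_k+1\le(P\ln\eta)(T_{k-1}+1),$$
with $P$ independent of $k$. Iterating over $k=1,\dots,n$ proves the theorem. ∎
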